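# Finite subsystems of Minty variational inequalities and increase along rays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crespi, Ginchev and Rocca proved that, for a radially lower semicontinuous function $f$, a point $y$ satisfies all the Minty inequalities $f'_-(x,y-x)\le0$ if and only if it satisfies all the ray inequalities $f(x+\tau(y-x))\le f(x)$. We extend this equivalence to subsystems of any fixed size $k$. The unknown ranges over a set $C$ which is either compact and convex in a locally convex space, or closed, convex and bounded in an Asplund space. The function is assumed lower semicontinuous on the convex hull of $C\cup\{x\}$ for each $x\in\operatorname{dom}f$. We prove that every $k$ Minty inequalities are asymptotically solvable in $C$ if and only if every $k$ ray inequalities are. For compact $C$, the ray inequalities then have exact solutions. For each $k\ge2$, the validity of this equivalence on all balls characterizes Asplund spaces among Banach spaces. If $\dim C=n$, solvability in $C$ of every $n+1$ Minty inequalities forces $f$ to increase along rays. In Hilbert spaces we obtain an approximate version for any $k$, with optimal constants.

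**Key words:** Minty variational inequality, increase along rays, Helly-type theorems, star-shaped sets, Asplund spaces.

**Math. Subject Classification:** 49J40, 49J52, 52A35, 46B20.

## 1 Introduction

Let $\mathbf E$ be a real linear space and let $f:\mathbf E\to\mathbb R\cup\{+\infty\}$ have nonempty domain $K$. The lower Dini derivative at $x\in K$ is
$$f'_-(x,d)=\liminf_{t\to0^+}\frac{f(x+td)-f(x)}{t}.$$
For $x\in K$ and $\tau\in[0,1]$ we consider two inequalities in the unknown $y$:
$$f'_-(x,y-x)\le0,\tag{1}$$
$$f(x+\tau(y-x))\le f(x).\tag{2}$$
We call them a *Minty inequality* and a *ray inequality*. The system of all the inequalities (1) is the generalized Minty variational inequality $GMVI(f',K)$. A point $x^*$ solves all the inequalities (2) exactly when $f$ is nondecreasing on each ray issuing from $x^*$ (for short, $f\in IAR(\mathbf E,x^*)$). Such a point minimizes $f$, and every nonempty level set is star-shaped with respect to it.

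The main theorem of Crespi, Ginchev and Rocca [1, Theorems 2.1 and 3.1] states that the two systems have the same solutions when $f$ is radially lower semicontinuous (l.s.c.); see also [2]. Lassonde [3] proved the subdifferential version in Banach spaces. Matos Ascona et al. [4] recently gave versions with moduli, including a criterion by Fréchet subgradients in Asplund spaces. Each of these results starts from one point that satisfies the whole infinite system.

Here we assume only that every $k$ Minty inequalities have a common solution in a convex set $C$. This solution may depend on the inequalities chosen, and the whole system may be unsolvable. The solution sets of (1) and (2) need not be convex. Moreover, the lower limits at different points may be attained along unrelated sequences, so the inequalities cannot be added.

Under the hypotheses stated at the start of Section 2, Theorem 2.1 shows that the equivalence of [1] holds, in an asymptotic form, for each $k$ separately. The theorem of [1] is the case where $C$ is a single point. Section 3 deduces existence of solutions from finite solvability in a weakly compact set. Section 4 measures, in Hilbert spaces, how close solvability of $k$ inequalities brings $f$ to increase along rays. Section 5 shows that the Asplund hypothesis is necessary.

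Several earlier ideas are used or extended. Krasnosel'skii [5] characterized compact star-shaped subsets of $\mathbb R^n$ through $n+1$ points, by applying Helly's theorem to convex hulls of visibility sets. Borwein [6] developed this approach with tangent cones in infinite dimensions, and [7] contains quantitative variants. The case $k=1$ of our theorem is a multidirectional mean value inequality of the kind introduced by Clarke and Ledyaev [8]; see [9] for a primal treatment. Convexification of tangency conditions comes from viability theory [10], and our penalization is modelled on the doubling of variables of Crandall and Lions [11]. To our knowledge, the equivalence for subsystems of size $k\ge2$, the estimate of Section 4 and the characterization of Section 5 are new.

## 2 Finite subsystems and ray inequalities

In Sections 2–4, $C\subseteq\mathbf E$ is nonempty, closed and convex. Unless stated otherwise, one of the following conditions holds.

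**(H1)** $\mathbf E$ is a Hausdorff locally convex space and $C$ is compact.

**(H2)** $\mathbf E$ is a Banach space and $C$ is a bounded subset of an Asplund space $A$ continuously embedded in $\mathbf E$.

We also assume that, for each $x\in K$, the restriction of $f$ to $[x,C]:=\operatorname{conv}(\{x\}\cup C)$ is l.s.c.

Recall that a Banach space is Asplund if and only if each of its separable subspaces has separable dual [12]. Condition (H2) covers the bounded sets of Asplund spaces. It also covers the weakly compact sets of any Banach space, since each of these is bounded in a continuously embedded reflexive space [13].

**Definition 2.1** For $x\in K$, $\tau\in[0,1]$ and $\varepsilon>0$, let $M_\varepsilon(x,\tau)$ be the set of $y\in C$ such that
$$f(x+\sigma(y-x))\le f(x)+\varepsilon\sigma\quad\text{for some }\sigma\in(0,1]\text{ with }|\sigma-\tau|<\varepsilon .$$

A point $y\in C$ solves (1) if and only if it lies in $M_\varepsilon(x,0)$ for all $\varepsilon$. For $\tau>0$, it solves (2) if and only if it lies in $M_\varepsilon(x,\tau)$ for all $\varepsilon$. We disregard the trivial ray inequalities with $\tau=0$.

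**Definition 2.2** Families of sets $(S^1_\varepsilon),\dots,(S^k_\varepsilon)$ *meet asymptotically in* $D$ if
$$D\cap\bigcap_{i=1}^k(S^i_\varepsilon+V)\ne\emptyset$$
for every $\varepsilon>0$ and every neighbourhood $V$ of $0$ in $\mathbf E$. Finitely many Minty inequalities, or ray inequalities, are *asymptotically solvable in* $D$ if the corresponding families $M_\varepsilon(x_i,0)$, or $M_\varepsilon(x_i,\tau_i)$, meet asymptotically in $D$.

Inequalities with a common solution in $C$ are asymptotically solvable in $C$. Repetitions are allowed whenever we speak of $k$ inequalities.

We shall use the following consequence of Ekeland's principle and Fabian's fuzzy sum rule ([14], [15, Theorem 2.33]).

**(F)** Let $X$ be Asplund, $G:X\to\mathbb R\cup\{+\infty\}$ proper and l.s.c., $\Psi:X\to\mathbb R$ convex and continuous, and $G+\Psi$ bounded below. For each $\delta>0$ there exist $Z,Z'\in X$, a Fréchet subgradient $\xi$ of $G$ at $Z$, and $p\in\partial\Psi(Z')$, such that $(G+\Psi)(Z)<\inf(G+\Psi)+\delta$ and $\|\xi+p\|<\delta$.

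**Proposition 2.1** Let $D\subseteq C$ be nonempty, closed and convex. Suppose that, for all $u_1,\dots,u_k\in K$, the families $\operatorname{conv}M_\varepsilon(u_i,0)$ meet asymptotically in $D$. Then, for all $x_1,\dots,x_k\in K$ and $\tau_1,\dots,\tau_k\in[0,1]$, the families $M_\varepsilon(x_i,\tau_i)$ meet asymptotically in $D$.

**Proof** We have $M_{\varepsilon/2}(x,\tau')\subseteq M_\varepsilon(x,\tau)$ when $|\tau-\tau'|\le\varepsilon/2$. Hence we may assume $0<\tau_i<1$.

*Step 1. A common parametrization.* Put $s_i=\tau_i/(1-\tau_i)$ and
$$\Omega_C=\{(t,ty):0\le t\le1,\ y\in C\},$$
and define $\Omega_D$ likewise. Both sets are closed in $\mathbb R\times\mathbf E$, and compact under (H1). By convexity, if $(t,z)\in\Omega_C$, $y\in C$ and $0\le h\le1-t$, then $(t,z)+h(1,y)\in\Omega_C$. The same holds for $D$.

The map $P_i(t,z)=(x_i+s_iz)/(1+s_it)$ sends $\Omega_C$ continuously into $[x_i,C]$, since
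$$P_i(t,ty)=x_i+\frac{s_it}{1+s_it}(y-x_i).\tag{3}$$
The coefficient in (3) equals $\tau_i$ at $t=1$. For $1\le i\le k$ define
$$g_i=\max\{f\circ P_i-f(x_i),\,0\}\ \text{ on }\Omega_C,\qquad g_i=+\infty\ \text{ elsewhere}.$$
Let $g_0$ be $0$ on $\Omega_D$ and $+\infty$ elsewhere. All these functions are nonnegative and l.s.c., and they vanish at the origin.

Fix $i\ge1$ and $W=(t,z)\in\operatorname{dom}g_i$ with $t<1$. Put $u=P_i(W)\in K$ and $c=s_i/(1+s_it)\in[\tau_i,s_i]$. Then
$$P_i(W+h(1,y))=u+\sigma(y-u),\qquad\text{where }\sigma=\frac{ch}{1+ch}\le s_ih .$$
Let $\varepsilon\le\tau_i(1-t)/2$ and $y\in M_\varepsilon(u,0)$. Take the number $\sigma<\varepsilon$ from Definition 2.1 and set $h=\sigma/(c(1-\sigma))$. We obtain
$$0<h\le2\varepsilon/\tau_i\le 1-t,\qquad g_i(W+h(1,y))\le g_i(W)+\varepsilon s_ih.\tag{4}$$

*Step 2. Penalization.* Fix $\gamma>0$ and put $\eta=\gamma/(4(k+1))$. Under (H1), fix also a finite set $F\subseteq\mathbf E^*$ and let $Q(t,z)=t^2+\sum_{\ell\in F}\ell(z)^2$. Under (H2), let $Q(t,z)=t^2+\|z\|_{\mathbf E}^2$. For $Z=(Z_0,\dots,Z_k)$ with $Z_i=(t_i,z_i)$, set
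$$G(Z)=\sum_{i=0}^kg_i(Z_i),\qquad\Psi(Z)=\sum_{i=1}^kQ(Z_i-Z_0)-\gamma t_0 .$$
The sum $G+\Psi$ is at least $-\gamma$ and vanishes at $0$. The function $\Psi$ is convex and continuous on $(\mathbb R\times\mathbf E)^{k+1}$. Adding $h(1,y)$ to every $Z_i$ changes $\Psi$ by $-\gamma h$, for every real $h$. Hence each subgradient $(p_0,\dots,p_k)$ of $\Psi$, at any point, satisfies
$$\sum_{i=0}^kp_i(1,y)=-\gamma\qquad(y\in\mathbf E).\tag{5}$$

We claim that there are a point $Z$ with $(G+\Psi)(Z)\le\gamma$, a subgradient $(p_i)$ of $\Psi$ at some point, and $h_0>0$, such that
$$g_i(Z_i+h(1,y))-g_i(Z_i)\ge-h\,(p_i(1,y)+\eta)\tag{6}$$
for all $0\le i\le k$, $y\in C$ and $0<h<h_0$.

Under (H1), let $Z$ minimize $G+\Psi$ on the compact set $\Omega_D\times\Omega_C^k$, and let $p_i$ be the partial derivatives of $\Psi$ at $Z$. Adding $h(1,y)$ to $Z_i$ alone changes $\Psi$ by $hp_i(1,y)+O(h^2)$, uniformly in $y\in C$. Minimality gives (6).

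Under (H2), apply (F) in the Asplund space $(\mathbb R\times A)^{k+1}$. By the convex chain rule, $p$ is the restriction of a subgradient of $\Psi$ on $(\mathbb R\times\mathbf E)^{k+1}$. The vectors $(1,y)$, $y\in C$, are bounded in $\mathbb R\times A$. So the left side of (6) is at least $h\xi_i(1,y)-o(h)$, uniformly in $y\in C$. The claim follows for small $\delta$.

*Step 3. Some $t_i$ equals $1$.* Suppose instead that $t_i<1$ for all $0\le i\le k$, and put $u_i=P_i(Z_i)$ for $i\ge1$. For small $\varepsilon$, comparison of (4) and (6) gives
$$p_i(1,y)\ge-\eta-\varepsilon s_i\ge-2\eta\qquad(y\in M_\varepsilon(u_i,0),\ 1\le i\le k).$$
This bound passes to the convex hulls. Choose a neighbourhood $V$ of $0$ on which $|p_i(0,\cdot)|\le\eta$ for all $i$. By hypothesis, some $y\in D$ belongs to all the sets $\operatorname{conv}M_\varepsilon(u_i,0)+V$. Then $p_i(1,y)\ge-3\eta$ for $i\ge1$.

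Since $Z_0+h(1,y)\in\Omega_D$ for small $h$, (6) also gives $p_0(1,y)\ge-\eta$. Thus the sum in (5) is at least $-3(k+1)\eta>-\gamma$, a contradiction.

*Step 4. Passage to the limit.* We have found $Z$ with
$$\max_it_i=1,\qquad G(Z)+\sum_{i=1}^kQ(Z_i-Z_0)\le2\gamma .$$
Write $z_i=t_iy_i$ with $y_0\in D$ and $y_i\in C$. Let $\gamma\to0$, and under (H1) let $F$ also increase through the finite subsets of $\mathbf E^*$. Then every $t_i\to1$.

Under (H2), $y_i-y_0\to0$ in norm, because $C$ is bounded. Under (H1), pass to a subnet on which all the $y_i$ converge. No $\ell\in\mathbf E^*$ separates their limits, so again $y_i-y_0\to0$.

Finally, $f(P_i(Z_i))\le f(x_i)+2\gamma$, and the coefficient in (3) tends to $\tau_i>0$. Given $\varepsilon$ and $V$, we therefore have eventually $y_i\in M_\varepsilon(x_i,\tau_i)$ and $y_0\in y_i+V$ for all $i\ge1$. □

We can now state the main result.

**Theorem 2.1** Assume (H1) or (H2), and let $f$ be l.s.c. on $[x,C]$ for each $x\in K$. For every $k\ge1$ the following are equivalent.

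(a) For all $x_1,\dots,x_k\in K$, the families $\operatorname{conv}M_\varepsilon(x_i,0)$ meet asymptotically in $C$.

(b) Every $k$ Minty inequalities are asymptotically solvable in $C$.

(c) Every $k$ ray inequalities are asymptotically solvable in $C$.

If $C$ is compact, they are also equivalent to:

(d) Every $k$ ray inequalities have a common solution in $C$.

If in addition $\mathbf E$ is normed and $f$ is finite and locally Lipschitz, they are also equivalent to:

(e) Every $k$ Minty inequalities have a common solution in $C$.

In all cases (e) implies (b).

**Proof** Proposition 2.1 with $D=C$ gives (a)⇒(c). The inclusion $M_{\varepsilon/2}(x,\varepsilon/2)\subseteq M_\varepsilon(x,0)$, for $\varepsilon\le1$, gives (c)⇒(b). The implications (b)⇒(a), (d)⇒(c) and (e)⇒(b) are immediate.

Let $C$ be compact and let the families $M_\varepsilon(x_i,\tau_i)$ meet asymptotically in $C$. After passing to a subnet, we find $y\in C$ and nets $y_i^\alpha\to y$ in $C$, $\sigma_i^\alpha\to\tau_i$ in $[0,1]$, and $\varepsilon_\alpha\to0$, with $\sigma_i^\alpha>0$ and
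$$f(x_i+\sigma_i^\alpha(y_i^\alpha-x_i))\le f(x_i)+\varepsilon_\alpha\sigma_i^\alpha.\tag{7}$$
Lower semicontinuity on $[x_i,C]$ shows that $y$ solves the ray inequalities. This proves (c)⇒(d).

If $\tau_i=0$ and $f$ is Lipschitz near $x_i$, replacing $y_i^\alpha$ by $y$ changes the left side of (7) by $o(\sigma_i^\alpha)$. Hence $f'_-(x_i,y-x_i)\le0$, which proves (b)⇒(e). □

The next example shows why (b), rather than (e), is the right condition for l.s.c. functions.

**Example 2.1** Let $f=0$ on $K=\{(s,s^2):|s|\le1\}$, and let $C=[-2,2]^2$. The Minty inequality at $x$ has the single solution $y=x$, so (e) fails for $k=2$. For $a<b$, the point $((a+b)/2,ab)$ lies on the right half-tangent at $(a,a^2)$ and on the left half-tangent at $(b,b^2)$. Approximating these half-tangents by chords gives (b) for $k=2$, and hence (d).

## 3 Existence of solutions and finite solvability

To each Minty inequality we attach the closed convex set
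$$\widehat M(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}\,M_\varepsilon(x,0).$$
It contains the closed convex hull of the solutions of (1) in $C$. This enlargement of the single inequalities does not enlarge the solution set of the system.

**Theorem 3.1** Under the assumptions of Theorem 2.1, the following are equivalent for $x^*\in C$.

(i) $x^*$ solves $GMVI(f',K)$.

(ii) $x^*\in\widehat M(x)$ for every $x\in K$.

(iii) $f\in IAR(\mathbf E,x^*)$.

In particular, the solutions lying in $C$ form a closed convex set.

**Proof** The implications (iii)⇒(i)⇒(ii) follow from the definitions. If (ii) holds, Proposition 2.1 applies with $k=1$ and $D=\{x^*\}$. For any $x\in K$ and $\tau\in(0,1]$ it yields (7) with $y^\alpha\to x^*$. By lower semicontinuity, $f(x+\tau(x^*-x))\le f(x)$. □

**Remark 3.1** Every real linear space carries a Hausdorff locally convex topology. For $C=\{x^*\}$, condition (H1) holds and our assumption on $f$ is lower semicontinuity on the segments $[x,x^*]$. Thus Theorems 2.1 and 3.1 above each contain the equivalence of [1]. For l.s.c. functions on an Asplund space, Theorem 3.1 can also be deduced from the Fréchet subgradient criterion of [4].

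**Theorem 3.2** Let $C$ be a nonempty convex set which is compact in a Hausdorff locally convex space, or weakly compact in a Banach space. Let $f$ be l.s.c. on each $[x,C]$, $x\in K$ (for the norm topology in the second case). If every finite set of Minty inequalities is asymptotically solvable in $C$, then $GMVI(f',K)$ has a solution $x^*\in C$, and $f\in IAR(\mathbf E,x^*)$. If $\dim C=n<\infty$, it suffices to consider sets of $n+1$ inequalities.

**Proof** Suppose that the inequalities at $x_1,\dots,x_k$ are asymptotically solvable. As $\varepsilon$ and the convex neighbourhood $V$ vary, the sets
$$C\cap\bigcap_{i=1}^k\operatorname{cl}\big(\operatorname{conv}M_\varepsilon(x_i,0)+V\big)$$
form a downward directed family of nonempty weakly compact sets. A common point of this family belongs to each $\widehat M(x_i)$. Therefore
$$\widehat M(x_1)\cap\dots\cap\widehat M(x_k)\ne\emptyset.\tag{8}$$
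If $\dim C=n$ and (8) holds for $k=n+1$, then it holds for all $k$ by Helly's theorem. In either case the weakly compact sets $\widehat M(x)$ have a common point, and Theorem 3.1 applies. □

Weak compactness is necessary. If a closed bounded convex set $C$ in a Banach space is not weakly compact, James's theorem gives $\ell\in\mathbf E^*$ with no minimum on $C$. Take $f=\ell$ on $K=C$. The inequalities (1) then read $\ell(y)\le\ell(x)$. Any finitely many are solvable in $C$, but the whole system is not.

One may also ask whether the radial semicontinuity used in [1] would suffice. It does not, even in the plane.

**Example 3.1** Let $C$ be the closed unit disc. We construct a countable set $K=\bigcup_jK_j$, starting from a two-point set $K_0$. Enumerate each $K_j$ when it is built, and let $F_j$ consist of the first $j$ points (at most) of each of $K_0,\dots,K_{j-1}$.

At stage $j$, choose $y_j\in C$ on no line through two points of $K_{j-1}$. Call *special* the lines joining $y_j$ to the points $x\in F_j$. Form $K_j$ by adding, in each open segment $(x,y_j)$, a sequence converging to $x$. Choose the new points one at a time. Each must avoid all lines through two previously chosen points, except its own special line. This excludes only countably many positions.

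A special line meets $K$ in a convergent sequence together with its limit. Any other line contains at most two points of $K$. So the function equal to $0$ on $K$ and $+\infty$ elsewhere is l.s.c. on every line. The point $y_j$ solves (1) for all $x\in F_j$, and every finite subset of $K$ lies in some $F_j$. However, $K$ is not star-shaped, so $GMVI(f',K)$ has no solution by Remark 3.1.

## 4 The case of a Hilbert space

When $k\le\dim C$, a solution need not exist, but an approximate one does. We use the following result of Adiprasito, Bárány, Mustafa and Terpai [16, Theorems 1.2 and 5.1]. Suppose that every $k$ among $m\ge\max\{k,2\}$ convex sets in a Euclidean space have a common point in a fixed ball of radius $R$. Then some point is within distance
$$R\sqrt{\frac{m-k}{k(m-1)}}\le\frac R{\sqrt k}\tag{9}$$
of all the $m$ sets.

**Theorem 4.1** Let $\mathbf E$ be a Hilbert space, let $C$ lie in a ball of radius $R$, and let $f$ be l.s.c. on each $[x,C]$, $x\in K$. Suppose that every $k$ Minty inequalities are asymptotically solvable in $C$. Put $\rho=R/\sqrt k$. If $\dim\mathbf E=n\ge1$ and $k\le n+1$, one may instead put
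$$\rho=R\sqrt{\frac{n+1-k}{kn}}.$$
Then there is $x^*\in C$ such that each ray inequality is asymptotically solvable in
$$D=\{y\in C:\|y-x^*\|\le\rho\}.$$
If $C$ is compact, each ray inequality has a solution in $D$.

**Proof** By (8), every $k$ of the sets $\widehat M(x)$ intersect. Given $m$ of them, choose a point in each $k$-fold intersection, and replace each set by the convex hull of the chosen points that it contains. This reduces the situation to finite dimensions, so (9) applies. Projecting the resulting point onto $C$ does not increase its distances to these sets.

Hence the weakly compact convex sets $\{y\in C:\operatorname{dist}(y,\widehat M(x))\le\rho\}$ have the finite intersection property. For the second value of $\rho$, use $m=n+1$ and Helly's theorem. Let $x^*$ be a common point. Distances to closed convex sets are attained, so $D$ meets every $\widehat M(x)$. Now apply Proposition 2.1 with one inequality at a time. For compact $C$, conclude as in (7). □

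For instance, let $K$ be a closed subset of a ball of radius $R$, and suppose that every $k$ points of $K$ are joined to a common point by segments in $K$. Taking $f=0$ on $K$, we obtain $x^*$ with
$$\operatorname{dist}(x+\tau(x^*-x),K)\le\tau R/\sqrt k\qquad(x\in K,\ 0\le\tau\le1).$$
This is a dimension-free form of Krasnosel'skii's theorem.

The next example realizes the extremal simplex of [16] by a Lipschitz function. It shows that the second value of $\rho$ is optimal for all $n\ge2$ and $k\le n$. Consequently $R/\sqrt k$ is the best bound independent of the dimension, and the number $n+1$ in Theorem 3.2 cannot be lowered for $n\ge2$.

**Example 4.1** Let $C$ be the closed unit ball of $\mathbb R^n$. Take unit vectors $e_0,\dots,e_n$ with $\langle e_i,e_j\rangle=-1/n$ for $i\ne j$, so that $\sum e_i=0$. Fix $0<r<\sqrt{(n+1-k)/(kn)}$ and put
$$C_i=\{y\in C:\langle e_i,y\rangle\ge r\}.$$
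Any $k$ distinct caps $C_i$ contain the normalized sum of the corresponding vectors $e_i$.

Choose distinct unit vectors $d_i\perp e_i$, and set
$$a_i=re_i+Ld_i,\qquad N_i=\{s(a_i-y):s\ge0,\ y\in C_i\},\qquad W_i=a_i+N_i.$$
Each point of $W_i$ is a positive multiple of some $Ld_i+w$ with $\|w\|\le2$. So for large $L$ the closed convex sets $W_i$ are disjoint. Let $f_i=\operatorname{dist}(\cdot,\mathbb R^n\setminus W_i)$ and $f=\sum_if_i$.

Let $y\in C_i$, $0<\sigma<1$ and $u=x+\sigma(y-x)$. If $u\notin W_i$, then $f_i(u)=0$. If $u\in W_i$, then $x-u$ is a positive multiple of $(u-a_i)+(a_i-y)\in N_i$, and $W_i+N_i\subseteq W_i$. In both cases $f_i(u)\le f_i(x)$. Near any point, $f$ coincides with a single $f_i$. Thus each Minty inequality holds on a whole cap, and every $k$ of them have a common solution in $C$.

Near $re_i$, the cap $C_i$ coincides with a half-space. Hence $f(x)=\max\{r-\langle e_i,x\rangle,0\}$ near $b_i=a_i+Ld_i$. The Minty inequality at $b_i$ therefore forces $\langle e_i,y\rangle\ge r$, and for $y\in C$ so does the ray inequality at $b_i$ with small $\tau$. Every $x^*$ has $\langle e_i,x^*\rangle\le0$ for some $i$. So $GMVI(f',\mathbb R^n)$ has no solution, and the conclusion of Theorem 4.1 fails for radii below $r$.

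## 5 The role of Asplund spaces

The theorem of [1] holds in any linear space. For subsystems of two or more inequalities, the geometry of the space matters. Our counterexample combines a smooth norm with a rough sublinear function, of the kind used in the classical characterizations of Asplund spaces [12].

**Theorem 5.1** Let $\mathbf E$ be a Banach space and fix $k\ge2$. The following are equivalent.

(i) $\mathbf E$ is Asplund.

(ii) For every closed ball $C$ and every proper l.s.c. function $f$, condition (b) of Theorem 2.1 implies condition (c).

**Proof** Theorem 2.1 gives (i)⇒(ii). Suppose that $\mathbf E$ is not Asplund, and take a separable closed subspace $Y$ with $Y^*$ nonseparable.

*Construction.* By Riesz's lemma, the unit sphere of $Y^*$ contains an uncountable set $B$ with mutual distances greater than $3/4$. The dual ball has a countable weak$^*$ base. After deleting countably many points, we may assume that every weak$^*$ open set meeting $B$ contains infinitely many of its points.

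If $F\subseteq Y^*$ is a finite-dimensional subspace, only finitely many $p\in B$ satisfy $\operatorname{dist}(p,F)\le1/4$. Indeed, their nearest points in $F$ are bounded and more than $1/4$ apart. We thus have:

$(*)$ Every weak$^*$ open set meeting $B$ contains some $p\in B$ with $\operatorname{dist}(p,F)>1/4$.

Put $N(x)=\sup_{p\in B}p(x)$ for $x\in Y$. This function is sublinear and $N\le\|\cdot\|$. Being separable, $Y$ has an equivalent norm $|\cdot|\ge\|\cdot\|$ which is Gâteaux differentiable away from $0$ [12]. Let $R=5^k$ and $\tau=1/(4R)$, and let $C$ be the closed ball of $\mathbf E$ with centre $0$ and radius $R$. Let $f$ be $0$ on the closed set
$$K=\{x\in Y:\ |x|\le\tau/4\ \text{ or }\ N(x)\ge1/2\}$$
and $+\infty$ elsewhere.

*Condition (b) holds.* Take $x_1,\dots,x_k\in K$ and $0<\sigma<\varepsilon<1$. Number the points so that $N(x_i)\ge1/2$ for $i\le m$ and $|x_i|\le\tau/4$ for $i>m$. Let $F_0$ be the span of the derivatives of $|\cdot|$ at the nonzero points $x_i$ with $i>m$. By $(*)$, choose successively $p_1,\dots,p_m\in B$ with
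$$p_i(x_i)>\frac{1-\sigma}2,\qquad\operatorname{dist}(p_i,F_{i-1})>\frac14,$$
where $F_i=F_{i-1}+\mathbb Rp_i$.

The distance above equals the norm of $p_i$ on the common kernel of $F_{i-1}$. So this kernel contains a vector $w_i$ with $p_i(w_i)=1$ and $\|w_i\|\le4$. Define
$$y_0=0,\qquad y_i=y_{i-1}+(1-p_i(y_{i-1}))\,w_i .$$
Then $1+\|y_i\|\le5(1+\|y_{i-1}\|)$. Hence $y=y_m$ lies in $C$, is annihilated by $F_0$, and satisfies $p_i(y)=1$ for all $i\le m$.

For $i\le m$ we get
$$N(x_i+\sigma(y-x_i))\ge\frac{(1-\sigma)^2}2+\sigma\ge\frac12 .$$
For $i>m$ and $x_i\ne0$, the derivative of $|\cdot|$ at $x_i$ in the direction $y-x_i$ equals $-|x_i|<0$. So all sufficiently small steps from $x_i$ towards $y$ stay in $K$, and this is also true if $x_i=0$. Thus $y\in M_\varepsilon(x_i,0)$ for every $i$.

*Condition (c) fails.* Choose $\bar x\in Y$ with $N(\bar x)=1/2$, and put $\varepsilon=\tau/4$. Any $\sigma$ with $|\sigma-\tau|<\varepsilon$ satisfies $\sigma>3\tau/4$ and $\sigma R<5/16$.

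Let $y\in M_\varepsilon(0,\tau)$. Then $\sigma y\in K$ for such a $\sigma$, while $N(\sigma y)<1/2$. Hence $|\sigma y|\le\tau/4$, and so $\|y\|\le1/3$.

Let $y\in M_\varepsilon(\bar x,\tau)$. Then $u=(1-\sigma)\bar x+\sigma y\in K$ for such a $\sigma$. Since $\tau\le1/100$,
$$|u|\ge N(u)\ge\frac{1-\sigma}2-\frac5{16}>\frac\tau4 .$$
Therefore $1/2\le N(u)\le(1-\sigma)/2+\sigma\|y\|$, and so $\|y\|\ge1/2$.

Points of $M_\varepsilon(0,\tau)$ and $M_\varepsilon(\bar x,\tau)$ are thus at least $1/6$ apart. These two ray inequalities are not asymptotically solvable in $C$. □
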